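# Neurons, Connections, and the Cost of Sparse Feedback in Neural Filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lo asked which recurrent multilayer perceptron (RMLP) approximates the minimum variance filter with the fewest neurons and connections. We answer this, at the level of exponents, for networks with one hidden layer and a linear output, when a signal weakly modulates the power received by $m$ sensors over a fixed horizon and $m\to\infty$. Outside a null set of budgets, the best RMLP with $m^\kappa$ neurons, $m^\eta$ connections, and fan-in $m^\gamma$ ($1<\kappa\le\eta$, $\gamma>0$) has the same limiting error as a Volterra filter with an explicit set of monomials. The weights are unrestricted, and the signal need not be Markov.**

**The ring architecture, which did well in Lo's simulations, can be exponentially wasteful. For a low-noise phase tracking system, $O(m)$ fully interconnected neurons reach a fixed accuracy for all time, while a ring with arbitrary weights needs $e^{\Omega(m^2)}$. An exponential gap also occurs for a scalar measurement if the output weights are polynomially bounded.**

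## I. Introduction

A neural filter is a recurrent network that reads measurements $y(1),y(2),\dots$ and produces at each time an estimate of a function $\psi(x(t))$ of a hidden signal. The usual test bed is the system

$$x(t+1)=f(x(t))+G(x(t))w(t), \tag{1.1}$$

$$y(t)=h(x(t))+v(t), \tag{1.2}$$

driven by white Gaussian noises. Lo [1] proved that, on a finite horizon and for measurements of compact range, an RMLP with one fully interconnected hidden layer converges to the minimum variance filter as the layer grows. He also tried a ring, in which each neuron receives feedback from only its two neighbors. It had far fewer connections and was almost as accurate. This led him to ask which architectures reach a given accuracy with the fewest neurons and connections.

Later work has enlarged the supply of convergence theorems. Bishop and Bonilla [2] treat noncompact measurements and, under a stability assumption, unbounded horizons. Li, Fong, and Tiňo [3] show that linear reservoirs wired as a cycle are universal when followed by a nonlinear readout. Such theorems do not say what one feedback graph costs in comparison with another. That requires lower bounds valid for every choice of weights, and constructions that meet them.

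This paper supplies both for a standard kind of measurement, the output of a large noncoherent sensor array. Every scalar sensor (1.2) with bounded $h$ has an $m$-sensor version, in which the total received power plays the part of $y(t)$. Theorem 1 gives the limiting error of the best RMLP under simultaneous polynomial budgets for neurons, connections, and fan-in.

The answer is a price list for the monomials of a Volterra filter in the received powers. Suppose a monomial has degree $n_j$ in the power received $j$ steps ago. Beyond an overhead of order $m$, a ring pays $m^{n_0+n_1+\cdots}$ neurons and connections for it. The best architecture pays $m^{n_0}$ neurons and $m^{n_0+\min(n_1,1)}$ connections, and one network attains both figures.

Two further theorems show how large the penalty for sparse feedback can be when the memory is long. Theorem 2 gives a system of the type (1.1)–(1.2), with low measurement noise, on which $O(m)$ fully interconnected neurons do the work of $e^{\Omega(m^2)}$ ring neurons. Theorem 3 gives an exponential gap for a single quantized sensor. It bounds the sum of the absolute output weights, so it bounds the number of neurons only when those weights are controlled.

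The closest earlier results concern feedforward networks. Eldan and Shamir [4] and Daniely [5] separated one hidden layer from two by oscillating functions of a quadratic form. Safran, Eldan, and Shamir [6] showed that Lipschitz radial functions have shallow approximations of polynomial size at fixed accuracy. Bortolotto, Ganacim, and Oliveira [7] proved a radial depth separation under Gaussian measure, and Theorem 2 restricted to one lag is a statement of that kind.

Our lower bounds in Theorems 1 and 2 use the rank of a flattened tensor. This method goes back at least to Nisan and Wigderson [8], and Bruna [9] applied it to the Hermite tensors of shallow networks. Sums of functions of several linear forms are studied for Sobolev classes in [10], and a staircase of polynomial approximations is known for kernel and random feature methods [11]. What is added here is an inequality that follows the feedback graph lag by lag, and the proof that it determines the exact trade-off for recurrent networks with all weights free.

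## II. RMLP's with a Given Feedback Graph

An RMLP with $m$ inputs and $N$ hidden neurons is described by

$$\beta_k(t)=\tanh\Big(b_k+u_k^Ty(t)+\sum_{l=1}^N W_{kl}\beta_l(t-1)\Big), \tag{2.1}$$

$$\alpha(t)=c_0+\sum_{k=1}^N c_k\beta_k(t). \tag{2.2}$$

The weights are arbitrary real numbers. The initial levels $\beta_k(0)\in[-1,1]$ are deterministic and are chosen with the weights.

A *connection* is a nonzero entry of some $u_k$, of $W$, or of $(c_1,\dots,c_N)$. The *feedback graph* has an edge $l\to k$ when $W_{kl}\ne0$, and the *fan-in* of $k$ is its number of incoming edges. The RMLP is a *ring* if $W_{kl}=0$ unless $l\equiv k\pm1 \pmod N$.

Let $R_j(k)$ be the number of neurons from which a walk of exactly $j$ edges leads to $k$, and put

$$r_j(k)=\min\{m,\max\{1,R_j(k)\}\}.$$

Thus $r_0(k)=1$, and $r_j(k)\le j+1$ in a ring. Unrolling (2.1) shows that $y(t-j)$ enters $\beta_k(t)$ only through the input weights of those $R_j(k)$ neurons. Hence $\beta_k(t)$ depends on $y(t-j)$ only through its projection onto a subspace of dimension $r_j(k)$. The lower bounds of Theorems 1 and 2 use nothing else about (2.1), so they hold with any bounded Borel activation functions.

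We now turn this observation into an inequality. Let $y_j$, $j\in J$, be finitely many independent $N(0,I_m)$ vectors. Let $\ell_n(y)$ be the orthonormal polynomial of degree $n$ in $\|y\|^2$, with positive leading coefficient. For a multi-index $n=(n_j)$, put $\Phi_n=\prod_j\ell_{n_j}(y_j)$.

For $f\in L_2$, let $f^{(n)}$ be its projection onto the products of Hermite polynomials of exact degree $2n_j$ in $y_j$. These projections are mutually orthogonal. Write $(r)_n=r(r+1)\cdots(r+n-1)$.

*Lemma:* Let $f=f_1+\cdots+f_N$, where each real $f_k\in L_2$ depends on $y_j$ only through its projection onto a subspace $V_j(k)$ of dimension $r_j(k)$. Then

$$\big(E[f\Phi_n]\big)^2\le\|f^{(n)}\|^2\sum_{k=1}^N\prod_{j\in J}\frac{(r_j(k))_{n_j}}{(m/2)_{n_j}}. \tag{2.3}$$

*Proof:* Let $\phi$ be the $N(0,I_m)$ density and $\mathbf H_{2n}=\nabla^{2n}\phi/\phi$. The entries of this symmetric tensor are the Hermite polynomials of degree $2n$. Put

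$$K=E\Big[f\,\bigotimes_j\mathbf H_{2n_j}(y_j)\Big].$$

Hermite orthogonality gives $\|K\|_F^2=\|f^{(n)}\|^2\prod_j(2n_j)!$. Regard $K$ as a square matrix, with $n_j$ of the indices belonging to $y_j$ labeling the rows and the other $n_j$ labeling the columns.

Let $K_k$ be the contribution of $f_k$, and use bases adapted to the spaces $V_j(k)$. An entry of $K_k$ with an index orthogonal to $V_j(k)$ vanishes, because it contains an independent factor of mean zero. By symmetry, the columns of $K_k$ therefore lie in $\bigotimes_j\mathrm{Sym}^{n_j}V_j(k)$. Consequently,

$$\operatorname{rank}K\le\sum_k\prod_j\frac{(r_j(k))_{n_j}}{n_j!}.$$

The trace of $\mathbf H_{2n}$ is $\Delta^n\phi/\phi$. This is a monic polynomial of degree $n$ in $\|y\|^2$, orthogonal to all polynomials of lower degree. It therefore equals $(-2)^nn!\,L_n^{(m/2-1)}(\|y\|^2/2)$. The Laguerre polynomial here has squared norm $(m/2)_n/n!$ [12, Sec. 5.1], so

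$$(\operatorname{tr}K)^2=\big(E[f\Phi_n]\big)^2\prod_j4^{n_j}n_j!\,(m/2)_{n_j}.$$

Now use $(\operatorname{tr}K)^2\le\operatorname{rank}(K)\|K\|_F^2$ and $(2n)!\le4^n(n!)^2$. This completes the proof.

When the lemma is applied to (2.2), the constant $c_0$ is absorbed into $f_1$. No weight appears in (2.3), so large weights and cancellations among neurons cannot evade it.

## III. Convergence to a Volterra Filter

Fix a horizon $T$, a signal process $x(1),\dots,x(T)$, a bounded measurable real function $h$, and a real function $\psi$ with $E[\psi(x(t))^2]<\infty$. None of these depends on $m$. Put $\epsilon_m=\sqrt{2/m}$. For large $m$, the array measures

$$y(t)=\big(1+\epsilon_mh(x(t))\big)^{1/2}v(t)\in R^m, \tag{3.1}$$

where $v$ is standard white Gaussian noise independent of $x$. When $h\ge0$, this is the law of a Gaussian fading signal of power $\epsilon_mh(x(t))$ per sensor in additive white noise.

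The normalized powers $(\|y(t)\|^2-m)/\sqrt{2m}$ are sufficient statistics. As $m\to\infty$, they converge in law, jointly with the signal, to

$$z(t)=h(x(t))+v_0(t), \tag{3.2}$$

with $v_0$ standard white Gaussian noise. This is the scalar sensor (1.2).

Let $\mathcal A$ be a set of multi-indices $n=(n_0,\dots,n_{T-1})$. A *Volterra filter supported on $\mathcal A$* is, at time $t$, a finite linear combination of the monomials

$$z(t)^{n_0}z(t-1)^{n_1}\cdots z(1)^{n_{t-1}},\qquad n\in\mathcal A,\quad n_j=0\text{ for }j\ge t.$$

Let $e_t(\mathcal A)$ be the infimum of the mean square errors of such estimates of $\psi(x(t))$.

Consider a budget of $m^\kappa$ neurons, $m^\eta$ connections, and fan-in $m^\gamma$. For $0\le\delta\le\gamma$, define

$$\chi(n,\delta)=n_0+\sum_{j\ge1}n_j\big(1-\delta-(j-1)\gamma\big)_+, \tag{3.3}$$

$$\mu(n)=\min_{0\le\delta\le\gamma}\big[\chi(n,\delta)-\min\{\kappa,\eta-\delta\}\big]. \tag{3.4}$$

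The meaning is as follows. A neuron of fan-in $m^\delta$ sees $y(t-j)$ in at most $m^{\delta+(j-1)\gamma}$ directions. It will turn out that the monomial $n$ requires $m^{\chi(n,\delta)}$ such neurons, while the budget pays for $m^{\min\{\kappa,\eta-\delta\}}$ of them.

*Theorem 1:* Consider the array (3.1), and define admissible RMLP's in either of two ways.

- (i) They have at most $m^\kappa$ neurons, at most $m^\eta$ connections, and fan-in at most $m^\gamma$, where $1<\kappa\le\eta$ and $\gamma>0$. Here $\mu$ is given by (3.4).
- (ii) They are rings with at most $m^\kappa$ neurons, where $\kappa>1$. Here $\mu(n)=|n|-\kappa$, with $|n|=\sum_jn_j$.

Then the following hold.

1) Every sequence of admissible RMLP's, with outputs $\alpha_m$, satisfies for each $t\le T$

$$\liminf_{m\to\infty}E\big[(\alpha_m(t)-\psi(x(t)))^2\big]\ge e_t(\{\mu\le0\}).$$

2) Some sequence of admissible RMLP's satisfies, for all $t\le T$,

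$$\limsup_{m\to\infty}E\big[(\alpha_m(t)-\psi(x(t)))^2\big]\le e_t(\{\mu<0\}).$$

In case (ii), these rings also have at most $m^\kappa$ connections.

Adding $s$ to both $\kappa$ and $\eta$ subtracts $s$ from $\mu$. Thus $\mu$ has no zero for all but countably many $s$. The two bounds then agree, and they give the limit of the optimal time-averaged error used as the training criterion in [1].

*Proof of 1):* Fix $t$. Write $y_j=y(t-j)$ and $h_j=h(x(t-j))$ for $0\le j<t$, and abbreviate $\psi(x(t))$ and $\alpha_m(t)$ to $\psi$ and $\alpha_m$. Let $\mathcal A=\{\mu\le0\}$. This set is closed under lowering any $n_j$. We may pass to a subsequence along which the errors tend to their lower limit, and assume that this limit is finite. Then $E[\alpha_m^2]$ is bounded.

*Step 1: Monomials outside $\mathcal A$ are lost.* Put $\tau_j=(1+\epsilon_mh_j)^{-1}$ and $\bar\tau_j=E[\tau_j]$. Let $P$ be the law of $(y_j)$, and let $Q$ make these vectors independent $N(0,I_m/\bar\tau_j)$. Averaging over the signal and using Jensen's inequality, we get

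$$\frac{dP}{dQ}=E_x\exp\sum_j\Big[\frac m2\log\frac{\tau_j}{\bar\tau_j}-\frac{\tau_j-\bar\tau_j}{2}\|y_j\|^2\Big]\ge\exp\sum_j\frac m2E\log\frac{\tau_j}{\bar\tau_j}\ge c. \tag{3.5}$$

Here $c>0$ does not depend on $m$, because $\tau_j/\bar\tau_j-1$ has mean zero and is uniformly $O(m^{-1/2})$. Hence $E_Q[\alpha_m^2]$ is bounded.

Apply the lemma under $Q$ to the vectors $\sqrt{\bar\tau_j}\,y_j$. Since $(r)_n\le n!\,r^n$, for each fixed $n$ we obtain

$$\big(E_Q[\alpha_m\Phi_n]\big)^2\le C\sum_k\prod_j\big(r_j(k)/m\big)^{n_j}. \tag{3.6}$$

In case (ii), the right side is $O(m^{\kappa-|n|})$.

In case (i), let $d_k=m^{\delta_k}$ be the larger of $1$ and the fan-in of $k$. Then $0\le\delta_k\le\gamma$, and $r_j(k)\le\min\{m,m^{\delta_k+(j-1)\gamma}\}$ for $j\ge1$. The $k$th product in (3.6) is therefore at most

$$m^{-\chi(n,\delta_k)}\le m^{-\mu(n)}\big(m^{-\kappa}+d_km^{-\eta}\big).$$

As $\sum_kd_k\le2m^\eta$, the sum is at most $3m^{-\mu(n)}$. In both cases,

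$$E_Q[\alpha_m\Phi_n]\to0\qquad\text{for }n\notin\mathcal A. \tag{3.7}$$

*Step 2: Passage to the scalar sensor.* Let $Z_m\in R^t$ be the vector of normalized powers, with densities $p_m$ under $P$ and $q_m$ under $Q$. Its coordinates are $h_j+(1+\epsilon_mh_j)X_j$, where the $X_j$ are independent standardized $\chi^2_m$ variables.

By Stirling's formula, the density of $X_j$ is uniformly bounded and converges locally uniformly to the normal density. Thus $p_m\to p$ and $q_m\to q$ pointwise, where $p$ is the density of $z=(z(t-j))_j$ and $q$ is the $N((Eh_j)_j,I_t)$ density. By (3.5), $p_m\ge cq_m$. We shall use the standard fact that pointwise convergence together with convergence of $L_2$ norms implies convergence in $L_2$. In particular, $\sqrt{p_m}\to\sqrt p$ in $L_2(R^t)$.

Let $\bar\alpha_m(Z_m)$ be the average of $\alpha_m$ over independent rotations of the $y_j$. It is the conditional expectation of $\alpha_m$ given $Z_m$ and the signal, and also the conditional expectation given $Z_m$ under $Q$. Replacing $\alpha_m$ by $\bar\alpha_m$ therefore does not increase the error and does not change (3.7). The functions $\bar\alpha_m\sqrt{p_m}$ are bounded in $L_2(R^t)$. Along a further subsequence they converge weakly to $g\sqrt p$, for some $g\in L_2(p)$.

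Put $F_m=E[\psi|Z_m]$ and $F=E[\psi|z]$. If $\psi$ is bounded, then $F_m\to F$ boundedly and pointwise, so $F_m\sqrt{p_m}\to F\sqrt p$ in $L_2(R^t)$. Truncation extends this conclusion to square integrable $\psi$, since conditional expectations are contractions. Now

$$E[(\bar\alpha_m-\psi)^2]=\|\bar\alpha_m\sqrt{p_m}\|^2-2\langle\bar\alpha_m\sqrt{p_m},F_m\sqrt{p_m}\rangle+E[\psi^2].$$

Weak lower semicontinuity of the norm gives

$$\liminf E[(\alpha_m-\psi)^2]\ge E[(g(z)-\psi)^2]. \tag{3.8}$$

The moments of $q_m$ converge to those of $q$. Hence $\Phi_n$, as a polynomial in $Z_m$, converges pointwise to the orthonormal Hermite polynomial $H_n$ of $q$. It follows that $\Phi_n\sqrt{q_m}\to H_n\sqrt q$ in $L_2$. The factor $\sqrt{q_m/p_m}$, taken to be zero where $p_m=0$, is bounded and converges pointwise. Therefore, by (3.7),

$$\int gH_n\,q=\lim\big\langle\bar\alpha_m\sqrt{p_m},\ \Phi_n\sqrt{q_m}\sqrt{q_m/p_m}\big\rangle=0\qquad\text{for }n\notin\mathcal A. \tag{3.9}$$

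*Step 3: The limit is approximable by Volterra filters.* Let $\mathcal P$ be the space of polynomials supported on $\mathcal A$. It is invariant under translations and dilations, so we may assume $Eh_j=0$. Let $H$ bound the Euclidean norm of $(h_j)$. Then $\log(p/q)$ is $H$-Lipschitz.

Since $p\ge cq$, we have $g\in L_2(q)$. By (3.9), the partial sums $g_i$ of its Hermite series belong to $\mathcal P$. For $0<\rho<1$ we have $p(z)\le C_\rho q(\rho z)$, and so $g_i(\rho\,\cdot)\to g(\rho\,\cdot)$ in $L_2(p)$. Moreover,

$$\frac{p(z/\rho)}{p(z)}\le\exp\big[(\rho^{-1}-1)(H\|z\|-\|z\|^2)\big]\le\exp\big[(\rho^{-1}-1)H^2/4\big].$$

The dilations with $1/2\le\rho<1$ are thus uniformly bounded on $L_2(p)$. As $\rho\to1$, they tend to the identity on continuous functions of compact support, and hence on all of $L_2(p)$. So $g$ lies in the closure of $\mathcal P$, and the right side of (3.8) is at least $e_t(\mathcal A)$. This proves 1).

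Steps 2 and 3 also show that the minimum error variance of the array tends to that of (3.2). The latter equals $e_t(\mathcal A)$ when $\mathcal A$ contains every multi-index.

## IV. Building an RMLP within a Budget

We now prove part 2) of Theorem 1 and then read off the optimal architecture.

*Proof of 2):* For each $t$, choose a nearly optimal Volterra filter supported on $\{\mu<0\}$. When it is evaluated at $Z_m$ in place of $z$, its error has the same limit, because all the relevant moments converge. The resulting estimate is a linear combination of a fixed number of functions

$$M_n=\prod_{j<t}\|y(t-j)\|^{2n_j},\qquad\mu(n)<0.$$

Networks can be placed side by side, and rings can be assembled from paths joined by zero weights. It therefore suffices to solve the following problem for fixed $t$ and $n$, and all large $m$. Approximate in $L_2$, to any accuracy, the output that equals $M_n$ at time $t$ and zero at the other times up to $T$, using a vanishing fraction of the budget. A diagonal choice of filters and accuracies then gives 2).

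*Power units.* A power unit of order $p\ge1$ outputs $s^p$, where $s$ is its weighted sum. Choose $b$ with $\tanh^{(p)}(b)\ne0$. As $\zeta\to0$, the finite difference

$$\frac1{\zeta^p\tanh^{(p)}(b)}\sum_{i=0}^p(-1)^{p-i}\binom pi\tanh(b+i\zeta s) \tag{4.1}$$

tends to $s^p$ locally uniformly, and it is bounded by $C|s|^p$ uniformly in $\zeta$. This device is classical; see [13]. A linear unit can be replaced by the single neuron $\tanh(\zeta s)/\zeta$.

In an acyclic network of power units of bounded order, these replacements multiply all sizes by at most a constant. The outputs converge in $L_2$ by dominated convergence. We also use the identity

$$s_1\cdots s_p=\frac1{2^pp!}\sum_{e\in\{\pm1\}^p}e_1\cdots e_p\,(e_1s_1+\cdots+e_ps_p)^p. \tag{4.2}$$

*Clocks.* Take a directed path of $T$ neurons with unit feedback weights, no inputs, and no biases. Initialize one suitable neuron at $0$ and the others at $1$. Then the last neuron has level $0$ at time $t-1$ and a positive level at the other times in $\{0,\dots,T-1\}$.

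Feed this level, with weight $\Lambda$, to each neuron in (4.1) of each unit that is connected to the output. Nothing changes at time $t$. At the other times these neurons tend to $1$ as $\Lambda\to\infty$. The output then tends to zero, because the coefficients in (4.1) sum to zero.

A single neuron driven by a clock also handles $n=0$. It remains to produce $M_n$ at time $t$ for $n\ne0$.

*Case (i).* Since $\mu(n)<0$, continuity provides $0<\gamma'<\gamma$ and $0\le\delta\le\gamma'$ such that

$$\chi:=n_0+\sum_{j\ge1}n_j\big(1-\delta-(j-1)\gamma'\big)_+<\min\{\kappa,\eta-\delta\}.$$

Let level $0$ consist of $m$ units computing the squares of the input coordinates. For $1\le i<T$, form level $i$ by dividing level $i-1$ into groups of at most $\lceil m^{\gamma'}\rceil$ units, with one linear unit summing each group. This forest has $O(m)$ units and connections. At time $t-1$, the values on level $j-1$ add up to $\|y(t-j)\|^2$.

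Divide level $j-1$ into groups of at most $\lceil m^\delta\rceil$ units. This expresses $\|y(t-j)\|^2$ as a sum of

$$O\big(m^{(1-\delta-(j-1)\gamma')_+}\big)$$

linear forms, each involving $O(m^\delta)$ units at time $t-1$. Also, $\|y(t)\|^2$ is a sum of $m$ products of two current input coordinates.

Multiplying out, $M_n$ is a sum of $O(m^\chi)$ products of $p=2n_0+\sum_{j\ge1}n_j$ linear forms. By (4.2), it is computed at time $t$ by $O(m^\chi)$ power units, each with $O(m^\delta)$ connections. Including the clocks, the RMLP has

$$O(m+m^\chi)=o(m^\kappa)\text{ neurons},\qquad O(m+m^{\chi+\delta})=o(m^\eta)\text{ connections},$$

and fan-in $O(m^{\gamma'})=o(m^\gamma)$.

*Case (ii).* The function $M_n$ is a sum of $m^{|n|}$ products of $2|n|$ input coordinates. By (4.2), it is a combination of $O(m^{|n|})$ powers of forms $\sum_{j<t}a_j^Ty(t-j)$, each with a bounded number of nonzero coefficients.

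Such a form is accumulated by a directed path of length $t-1$, in which the unit $j$ steps from the end has input weights $a_j$ and all units before the end are linear. Give each neuron in (4.1) its own copy of this path on its left and its own clock on its right. Lay the resulting segments around a ring. There are $O(m^{|n|})=o(m^\kappa)$ neurons and connections. This completes the proof.

A neuron without outgoing connections can be deleted, so a budget for connections is also a budget for neurons. Specializing (3.4) gives the following table, for $\kappa,\eta>1$ and away from the cases of equality.

| Networks allowed | Monomials obtained |
|---|---|
| Rings with $m^\kappa$ neurons, or $m^\kappa$ connections | $\sum_jn_j<\kappa$ |
| $m^\kappa$ neurons of fan-in $m^\gamma$ | $\sum_jn_j(1-j\gamma)_+<\kappa$ |
| Any architecture with $m^\kappa$ neurons | $n_0<\kappa$ |
| Any architecture with $m^\eta$ connections | $n_0+\min(n_1,1)<\eta$ |

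For the second and third rows, take $\eta$ large, and for the third take $\gamma=\kappa$. For the last row take $\kappa=\gamma=\eta$.

The optimal architecture is the construction of case (i) with $\gamma'>1$, using $\delta=1$ if $n_1\ge1$ and $\delta=0$ otherwise. It consists of a bank of squaring units, a single hub neuron that sums them, a delay line behind the hub, and a layer of neurons feeding the output. It attains the exponents of the last two rows at once.

By comparison, a ring with $m^\eta$ connections obtains only the monomials of total degree below $\eta$. A completely wired layer with $m^\eta$ feedback connections, $\eta>2$, has $m^{\eta/2}$ neurons and obtains only those with $n_0<\eta/2$.

## V. Examples

Three signal/sensor systems are worked out. The first applies Theorem 1. The other two have long memory and exhibit exponential gaps.

*Example 1:* Let $b(t)$ be independent random signs. In (3.1), take

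$$x(t)=(b(t),\dots,b(t-L)),\qquad h(x(t))=Hb(t),\qquad\psi(x(t))=b(t-1)\cdots b(t-L).$$

For $t>L$, the limiting minimum error variance is $1-(E[\tanh^2(Hz(1))])^L$, which is close to zero for large $H$. The optimal estimate does not involve $z(t)$. By the table, $m^\eta$ connections attain this error for every $\eta>1$.

On the other hand, a monomial that omits one of the lags $1,\dots,L$ is orthogonal to $\psi(x(t))$. Hence the best ring with $m^\kappa$ neurons, $1<\kappa<L$, has limiting error $1$, the error of the zero estimate. The same is true for fan-in $m^\gamma$ when $1<\kappa<\sum_{j=1}^L(1-j\gamma)_+$.

*Example 2:* Let $m\ge16$ and $\rho=1-1/m$. The system is

$$\xi(t+1)=w(t),\qquad\theta(t+1)=\rho\,\theta(t)+\tfrac12\big(\|\xi(t)\|^2-m\big),\qquad y(t)=\xi(t)+\sigma v(t), \tag{5.1}$$

where $\theta(1)=0$, and $\xi(1)$ and all the $w(t)$ and $v(t)$ are independent $N(0,I_m)$. It is of the type (1.1)–(1.2), with a phase driven by the power of an $m$-channel field. We estimate $\cos\theta(t)$.

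*Theorem 2:* For the system (5.1), the following hold.

1) If $0<\epsilon\le1/4$ and $0\le\sigma\le\sqrt\epsilon/(8m)$, an RMLP with $O(m/\epsilon)$ neurons has mean square error at most $\epsilon$ at every time $t\ge1$.

2) For any $\sigma\ge0$, an RMLP with mean square error at most $1/4$ at some time $t\ge2$ has $N\ge D_t/5$ neurons, where

$$D_t=\prod_{j=1}^{t-1}\big(1+\rho^{2(j-1)}\big)^{(m/2-r_j)_+},\qquad r_j=\max_kr_j(k).$$

In particular, $N\ge2^{m/4}/5$ if every fan-in is at most $m/4$. For a ring and $t\ge m/4$, we have $N\ge(3/2)^{m^2/32}/5$.

*Proof:* Put $\lambda_j=\rho^{j-1}$. Then $\sum_j\lambda_j^2\le m$ and

$$\theta(t)=\tfrac12\sum_{j=1}^{t-1}\lambda_j\big(\|\xi(t-j)\|^2-m\big).$$

For 1), define $\Theta(t)$ by the same formula with $\|y(t-j)\|^2-m(1+\sigma^2)$ in the parentheses. Independence gives $E[(\Theta-\theta)^2]\le2m^2\sigma^2\le\epsilon/32$ and $E[\theta^2]\le m^2/2$.

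The $2m$ neurons $\tanh(1\pm\zeta y_i(t))$ provide

$$S_i(t)=\frac{\tanh(1+\zeta y_i(t))+\tanh(1-\zeta y_i(t))-2\tanh1}{\zeta^2\tanh''(1)}=y_i(t)^2+O(\zeta^2y_i(t)^4).$$

One more neuron holds $\tanh(\zeta\hat\Theta(t))$, where

$$\hat\Theta(t+1)=\rho\,\frac{\tanh(\zeta\hat\Theta(t))}{\zeta}+\frac12\Big(\sum_iS_i(t)-m(1+\sigma^2)\Big).$$

Thus $\hat\Theta(t+1)$ is an affine function of the levels at time $t$. For small $\zeta$, the initial levels can be chosen so that $\hat\Theta(1)=0$.

The map $s\mapsto\tanh(\zeta s)/\zeta$ is 1-Lipschitz and differs from $s$ by at most $\zeta^2|s|^3/3$. The moments of $\Theta(t)$ are bounded in $t$. Hence

$$\|\hat\Theta(t+1)-\Theta(t+1)\|_2\le\rho\|\hat\Theta(t)-\Theta(t)\|_2+C_m\zeta^2.$$

For small $\zeta$, it follows that $\|\hat\Theta(t)-\theta(t)\|_2\le\sqrt\epsilon/4$ and $\|\hat\Theta(t)\|_2\le m$ for all $t$.

Let $M=12m/\sqrt\epsilon$. A staircase made of $O(M/\sqrt\epsilon)$ steep neurons gives a function $\varphi$ with $|\varphi|\le2$ everywhere and $|\varphi-\cos|\le\sqrt\epsilon/4$ on $[-M,M]$. Feed $\hat\Theta(t)$ to these neurons. By Chebyshev's inequality,

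$$\|\varphi(\hat\Theta(t))-\cos\theta(t)\|_2\le\frac{\sqrt\epsilon}4+\frac{3m}M+\frac{\sqrt\epsilon}4<\sqrt\epsilon.$$

For 2), let $J=\{1\le j<t:r_j<m/2\}$. Condition on the measurement noise and on all $\xi(t-j)$ with $j\notin J$. The lemma then applies to $\alpha=\alpha(t)$ as a function of the remaining vectors $\xi(t-j)$.

The Laguerre generating function [12, Sec. 5.1] is

$$\sum_nL_n^{(m/2-1)}(u)\,\omega^n=(1-\omega)^{-m/2}e^{-u\omega/(1-\omega)}.$$

Taking $\omega=i\lambda_j/(i\lambda_j-1)$ for each $j\in J$ gives $e^{i\theta(t)}=\sum_na_n\Phi_n$, with

$$|a_n|^2=\prod_{j\in J}(1-q_j)^{m/2}\frac{(m/2)_{n_j}}{n_j!}q_j^{n_j},\qquad q_j=\frac{\lambda_j^2}{1+\lambda_j^2}.$$

Apply (2.3), the Cauchy–Schwarz inequality, and $\sum_n\|\alpha^{(n)}\|^2\le\|\alpha\|^2$. With conditional norms and expectations,

$$\big|E[\alpha e^{i\theta(t)}]\big|^2\le\|\alpha\|^2N\prod_{j\in J}(1-q_j)^{m/2}\sum_{n=0}^\infty\frac{(r_j)_n}{n!}q_j^n=\|\alpha\|^2\frac N{D_t}.$$

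Removing the conditioning gives $|E[\alpha\cos\theta(t)]|\le\|\alpha\|_2\sqrt{N/D_t}$. The lag $j=1$ alone shows that $|E[e^{2i\theta(t)}]|\le5^{-m/4}$. Therefore

$$E[(\alpha-\cos\theta(t))^2]\ge E[\cos^2\theta(t)]-\frac N{D_t}\ge\frac12-\frac{5^{-m/4}}2-\frac N{D_t},$$

and $N\ge D_t/5$ follows.

If every fan-in is at most $m/4$, the first factor of $D_t$ is at least $2^{m/4}$. In a ring, each lag $j\le m/4-1$ has $r_j\le m/4$ and $\lambda_j^2\ge1/2$. There are at least $m/8$ such lags. This completes the proof.

*Example 3:* The preceding gaps arise because a neuron sees few directions of a vector measurement. A gap remains when the measurement is scalar, because a neuron also depends on few weights.

Let $y(t)$ be independent and uniform on $\{1,\dots,A\}$, with $A\ge2$. For a fixed function $s:\{1,\dots,A\}\to\{\pm1\}$, let

$$x(1)=1,\qquad x(t+1)=s(y(t))\,x(t). \tag{5.2}$$

We estimate $x(t)$. The minimum error variance is zero.

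*Theorem 3:* For the system (5.2), the following hold.

1) For every $s$ and $\epsilon>0$, an RMLP with $2A$ neurons and $\sum_{k=0}^N|c_k|=1$ has mean square error at most $\epsilon$ at every time.

2) There is an absolute constant $C$ such that, for all integers $U>L\ge1$, some $s$ has the following property. If an RMLP satisfies $\sum_{j=0}^LR_j(k)\le U$ for all $k$ and has mean square error at most $1/4$ at some time $t>L$, then

$$\sum_{k=0}^N|c_k|\ge\frac1{16}\Big(\frac A{CU^8\log A}\Big)^{L/2}. \tag{5.3}$$

In particular, for large $A$ and a suitable $s$, a ring with mean square error at most $1/4$ at some time $t\ge A^{1/17}$ has $\sum_k|c_k|\ge\exp(A^{1/17})$.

*Proof:* For 1), note that $x(t+1)$ is a function of $o(t)=y(t)+A(1+x(t))/2\in\{1,\dots,2A\}$. It is therefore an affine combination of the signs of $o(t)-i-1/2$, $1\le i<2A$, with the coefficient of each sign at most $1$ in absolute value. Let $\hat x(t+1)$ be the same combination of the neurons

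$$\tanh\big(\Lambda\,[\,y(t)+A(1+\hat x(t))/2-i-1/2\,]\big),$$

initialized so that $\hat x(1)=1$. If $|\hat x(t)-x(t)|\le1/(2A)$, then

$$|\hat x(t+1)-x(t+1)|\le2A\big(1-\tanh(\Lambda/4)\big).$$

For large $\Lambda$, the bound $1/(2A)$ thus persists for all time. One more neuron outputs $\tanh(\Lambda\hat x(t))$.

For 2), we may assume $L^2\le A/2$. Otherwise the right side of (5.3) is at most $1/16$ for large $C$, whereas the error bound forces $\sum_k|c_k|\ge1/2$.

Condition on all measurements except $y_j=y(t-j)$, $1\le j\le L$. Then $x(t)=\pm\prod_js(y_j)$. Unrolling (2.1) and absorbing the fixed quantities into the biases shows that each $\beta_k(t)$ belongs to the following class $\mathcal G$. It consists of the functions computed by $U$ tanh units in sequence, each fed by all $L$ inputs and all earlier units. This architecture has $O(U^2)$ parameters, and $\mathcal G$ does not depend on $s$.

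We use three published facts.

- A feedforward sigmoid network with $P$ parameters and $U$ units has pseudo-dimension $O(P^2U^2)$ [14], [15, Thm. 14.2].
- A class of $[-1,1]$-valued functions of pseudo-dimension $d$ on $M$ points has a uniform $\epsilon$-net of size at most $(1+2M/\epsilon)^d$ [15, Thm. 12.2].
- A polynomial of degree $L$ in independent random signs satisfies $\|S\|_p\le p^{L/2}\|S\|_2$ for $p\ge2$ [16, Thm. 9.21].

By the first two, $\mathcal G$ has a uniform $A^{-L}$-net on $\{1,\dots,A\}^L$ of size at most $e^p$, where $p=C'U^6L\log A\ge2$. Let $I$ indicate that $y_1,\dots,y_L$ are distinct, and put

$$S_g(s)=E_y\Big[g(y)\,I\prod_js(y_j)\Big].$$

This is a multilinear polynomial of degree $L$ in the values of $s$. It has $\binom AL$ coefficients, each at most $L!/A^L$ in absolute value. For uniformly random $s$, we therefore have $\|S_g\|_2^2\le(L/A)^L$, and hence $\|S_g\|_p\le(pL/A)^{L/2}$.

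The expected maximum of $|S_g|$ over the net is at most $e\,(pL/A)^{L/2}$. Adding the net error $A^{-L}$, we find one $s$ for which

$$|S_g(s)|\le4(pL/A)^{L/2}$$

for every $g$ in the closure of $\mathcal G$. This closure contains the constant $1$.

We finish with the correlation argument of [17]. Summing over the neurons and removing the conditioning gives

$$|E[\alpha(t)x(t)I]|\le4(pL/A)^{L/2}\sum_k|c_k|.$$

On the other hand, $E[I]\ge1-L^2/(2A)\ge3/4$, and so

$$E[\alpha(t)x(t)I]\ge E[I]-\|\alpha(t)-x(t)\|_2\ge1/4.$$

Since $pL\le C'U^8\log A$, inequality (5.3) follows. For a ring, take $L+1=\lfloor A^{1/17}\rfloor$ and $U=(L+1)^2$. This completes the proof.

## VI. Conclusion

For RMLP's with one hidden layer and a linear output, we have shown the following.

1) On the array (3.1), with a fixed horizon and $m\to\infty$, every polynomial budget in Theorem 1 outside a null set is equivalent to an explicit Volterra filter.
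2) In that setting, one architecture built around a hub neuron attains the least exponents of both neurons and connections. A ring obtains exactly the monomials of total degree below its size exponent.
3) On the low-noise system (5.1), fan-in proportional to $m$ is necessary for subexponential size, and a ring needs $e^{\Omega(m^2)}$ neurons where $O(m)$ suffice.
4) On the scalar system (5.2), a ring can need exponentially many neurons if its output weights are polynomially bounded.

These results concern the existence of networks, and the constructions use large weights. They make no claim about training or about networks with deep readouts. They are also consistent with the experiments in [1], which used one smooth sensor and a handful of neurons. It remains open whether the scalar gap survives unrestricted output weights.
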